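\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Hz}{\mathcal{H}_0}
\newcommand{\Ho}{\mathcal{H}_1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\EA}{\mathbb{E}_{\mathcal{A}}}
\allowdisplaybreaks

\title{Testing Against Independence with an Eavesdropper:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensor, Alice, describes her observations at rate $R>0$ to a decision center, Bob, who tests whether they are independent of his own. An eavesdropper, Eve, overhears the description and has side information. For memoryless sources on finite alphabets and any type-I error threshold $\epsilon\in(0,1)$, Faour, Hamad, Sarkiss, and Wigger determined the tradeoff between the rate, Bob's type-II error exponent, and Eve's equivocations under the two hypotheses. We give a short, self-contained proof of their full theorem. The converse averages the posterior of Alice's next symbol over the event that Bob accepts the null hypothesis. It rests on Jensen's inequality and one variance estimate, and uses no typical sets, no entropies of a conditioned source, and no asymptotic Markov chains. The direct part uses ordinary covering in place of soft covering.
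\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ensors} in a monitoring system often report over links that have low rate and can be overheard. Their reports should allow a decision center to distinguish a \emph{null hypothesis} $\Hz$ from an \emph{alternative hypothesis} $\Ho$, while telling outsiders little about the measurements. Wrongly rejecting $\Hz$ is called a type-I error, and wrongly accepting it a type-II error.

In \emph{testing against independence}, the sensor Alice and the decision center Bob observe sequences that are independent and identically distributed (i.i.d.) according to $P_{XY}$ under $\Hz$ and $P_XP_Y$ under $\Ho$. Ahlswede and Csisz\'ar \cite{AC} found the best type-II error exponent at each communication rate. They showed with the blowing-up lemma that it is the same for all type-I error thresholds $\epsilon\in(0,1)$. A later proof uses reverse hypercontractivity \cite{LHV}.

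Several security requirements have been added to this model. Privacy toward the decision center is studied in \cite{SCG,Gilani}, and secrecy toward an eavesdropper Eve in \cite{MP,SG}. Faour, Hamad, Sarkiss, and Wigger \cite{FHSW} solved the eavesdropper problem for every $\epsilon\in(0,1)$, with an equivocation constraint under each hypothesis. Their region depends on $\epsilon$, because Alice can withhold her description with probability $\epsilon$.

The only earlier proof of this result that we know is the one in \cite{FHSW}. Its direct part is sketched by means of a likelihood encoder and a soft-covering lemma. Its converse follows the change-of-measure method of \cite{GE,TW,HWS} and restricts the source to the typical pairs that Bob accepts. The restricted source is no longer memoryless, and the Markov chain from the message through Alice's sequence to Bob's is lost. Both properties must be recovered in the limit. The equivocations then require a further typicality argument on the complementary event, and a second restricted measure for $\Ho$.

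We give a proof in which these steps do not arise. We take the posterior of Alice's $t$-th symbol, given the message and her earlier symbols, under the \emph{original} distribution. Bob's acceptance only changes the weights with which these posteriors are averaged, so the Markov chains stay exact. The rate and the exponent each follow from one application of Jensen's inequality. The factor $1-\epsilon$ in the equivocations comes from discarding a nonnegative term on the event that Bob rejects.

Several ingredients have precedents. Conditioning on success is the idea of \cite{GE,TW,FHSW}. The closest technique is Oohama's strong converse for source coding with a helper \cite{Oohama}. That work uses the product of backward channels in \eqref{eq:back} below (in the proof of its Lemma~2), and it also reweights the auxiliary variable while keeping the posteriors. Its weights come from a recursive exponential tilting, combined with a supporting-hyperplane description of the region. We need neither step. A related backward summation appears in \cite{WW}. Variance bounds on martingales of information densities go back to the strong converse of Kemperman and Kesten for channels with feedback (see \cite{Wolfowitz}), and posteriors and martingale orthogonality are used for the Wyner--Ziv problem in \cite{Zhou}. Treating an auxiliary variable as a mixture of posteriors is classical \cite{WiWy}. Our contribution is the short proof of the theorem of \cite{FHSW} built from these ideas.

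\textit{Notation:} Logarithms are to base 2, and pmf stands for probability mass function. Alphabets are finite, and letters of probability zero are deleted from the alphabet of each variable. We write $V\to X\to S$ for a Markov chain. Constants in $O(\cdot)$ depend only on $\epsilon$ and on the fixed single-letter pmfs.

\section{Problem Setup and Main Result}

Fix a pmf $P_{XY}$ and a channel $P_{Z|XY}$. Alice, Bob, and Eve observe $X^n$, $Y^n$, and $Z^n$, respectively. The triples $(X_t,Y_t,Z_t)$ are i.i.d. with pmf
\begin{align}
P_{XYZ}&=P_{XY}P_{Z|XY} &&\text{under }\Hz,\\
Q_{XYZ}&=P_XP_YP_{Z|XY} &&\text{under }\Ho.
\end{align}
Given $R>0$, Alice sends a message $M=f_n(X^n)$ in $\mathcal M=\{1,\ldots,\lceil2^{nR}\rceil\}$, where $f_n$ may use private randomness. Both Bob and Eve receive $M$. Bob's decision is $\hat{\mathcal H}=g_n(M,Y^n)$, and his error probabilities are
\begin{equation}
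\alpha_n=\Pr[\hat{\mathcal H}=\Ho\mid\Hz],\qquad
\beta_n=\Pr[\hat{\mathcal H}=\Hz\mid\Ho].
\end{equation}

\begin{definition}
For a threshold $\epsilon$, we call $(R,\theta,\Delta_0,\Delta_1)$ \emph{achievable} when some sequence of rate-$R$ codes $(f_n,g_n)$ has
\begin{equation}\label{eq:def}
\varlimsup_{n\to\infty}\alpha_n\le\epsilon,\qquad
\varliminf_{n\to\infty}-\frac1n\log\beta_n\ge\theta,\qquad
\varliminf_{n\to\infty}\frac1nH(X^n|M,Z^n,\mathcal H_j)\ge\Delta_j,\quad j=0,1.
\end{equation}
\end{definition}

\begin{theorem}[Faour, Hamad, Sarkiss, and Wigger \cite{FHSW}]\label{thm}
Let $\epsilon\in(0,1)$. In the setup above, $(R,\theta,\Delta_0,\Delta_1)$ is achievable exactly when some channel $P_{U|X}$ satisfies
\begin{align}
R&\ge I_P(U;X),\label{eq:R}\\
\theta&\le I_P(U;Y),\label{eq:theta}\\
\Delta_0&\le(1-\epsilon)H_P(X|UZ)+\epsilon H_P(X|Z),\label{eq:D0}\\
\Delta_1&\le(1-\epsilon)H_Q(X|UZ)+\epsilon H_Q(X|Z).\label{eq:D1}
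\end{align}
The subscripts indicate the pmfs $P_{U|X}P_{XYZ}$ and $P_{U|X}Q_{XYZ}$.
\end{theorem}

\begin{remark}\label{rem:one}
Both equivocations can be computed under $\Hz$. Let $Z'$ be the output of the channel $Q_{Z|X}$ with input $X$, and generate $Z'^n$ from $X^n$ memorylessly, using fresh randomness. (This mirrors the extra copy of $Y^n$ in \cite{FHSW}.) Since $Q_X=P_X$, the law of $(M,X^n,Z'^n)$ under $\Hz$ is that of $(M,X^n,Z^n)$ under $\Ho$. From now on we therefore work under $\Hz$, except when evaluating $\beta_n$.

Every Markov chain $V\to X\to S$ satisfies
\begin{equation}\label{eq:id}
H(X|VS)=H(X|S)-I(V;X)+I(V;S).
\end{equation}
With $\Delta_Z=\Delta_0$ and $\Delta_{Z'}=\Delta_1$, conditions \eqref{eq:D0} and \eqref{eq:D1} thus read
\begin{equation}\label{eq:D}
\Delta_S\le H(X|S)-(1-\epsilon)\big[I(U;X)-I(U;S)\big],\qquad S\in\{Z,Z'\}.
\end{equation}
\end{remark}

\section{Optimal Coding Scheme}

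Alice quantizes her sequence as in \cite{AC} and withholds the result with probability $\epsilon$ as in \cite{FHSW}. Fix $P_{U|X}$ satisfying \eqref{eq:R}, \eqref{eq:theta}, and \eqref{eq:D}, let $n$ be large, and set
\begin{equation}
k=n-\lceil n^{4/5}\rceil,\qquad N=\big\lceil2^{kI(U;X)+k^{3/4}}\big\rceil.
\end{equation}
Alice describes only $X^k$, which takes care of the boundary case $R=I(U;X)$. Indeed,
$\log(N+1)\le nR-Rn^{4/5}+n^{3/4}+2\le nR$, so we may label the messages $0,1,\ldots,N$.

Call $(u^k,x^k)$ \emph{typical} if its empirical pmf is within $k^{-1/3}$ of $P_{UX}$ in every entry and vanishes wherever $P_{UX}$ does. For $S\in\{X,Y,Z,Z'\}$, let
\begin{equation}
\imath_S(u^k,s^k)=\sum_{t=1}^k\log\frac{P_{S|U}(s_t|u_t)}{P_S(s_t)}.
\end{equation}
Fix a typical pair and condition on $X^k=x^k$. Then $\imath_S(u^k,S^k)$ is a sum of independent, uniformly bounded terms, and its mean is linear in the empirical pmf of the pair. Hence
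\begin{equation}\label{eq:mv}
\imath_S(u^k,S^k)\ \text{ has mean }kI(U;S)+O(k^{2/3})\text{ and variance }O(k).
\end{equation}

\textbf{Codebook generation:} We use the standard covering argument. Draw $u^k(1),\ldots,u^k(N)$ independently from $P_U^{\otimes k}$. For typical pairs and large $k$, \eqref{eq:mv} with $S=X$ gives
\begin{equation}
\frac{P_{U|X}^{\otimes k}(u^k|x^k)}{P_U^{\otimes k}(u^k)}=2^{\imath_X(u^k,x^k)}\le\frac Nk.
\end{equation}
Let $q(x^k)$ be the probability that a sample from $P_{U|X}^{\otimes k}(\cdot|x^k)$ is typical with $x^k$. Each codeword is then typical with $x^k$ with probability at least $kq(x^k)/N$. The probability that none is typical is at most
$e^{-kq(x^k)}\le1-q(x^k)+e^{-k}$, by convexity. Chebyshev's inequality gives $\E[q(X^k)]\to1$. We can therefore fix codebooks that contain a codeword typical with $X^k$ with probability tending to 1.

\textbf{Encoder Alice:} With probability $\epsilon$, independently of the sources, Alice sends $M=0$. Otherwise she sends the smallest index of a codeword typical with $X^k$, or $0$ if there is none. Thus $\rho_n\triangleq\Pr[M\ne0]\to1-\epsilon$.

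\textbf{Decoder Bob:} Bob accepts $\Hz$ exactly when $M\neq0$ and $\imath_Y(u^k(M),Y^k)\ge kI(U;Y)-k^{3/4}$.

\textbf{Analysis:} Given any value of $(M,X^k)$ with $M\ne0$, Bob rejects with probability $O(k^{-1/2})$, by \eqref{eq:mv} and Chebyshev's inequality. So $\alpha_n\to\epsilon$.

Under $\Ho$, the sequence $Y^k$ is independent of $M$, and $\E[2^{\imath_Y(u^k,Y^k)}]=1$ for each fixed $u^k$. Markov's inequality gives $\beta_n\le2^{-kI(U;Y)+k^{3/4}}$, so the exponent is at least $I(U;Y)\ge\theta$.

For $S\in\{Z,Z'\}$, we have
\begin{align}
I(M;X^n)&\le H(M)\le1+\rho_n\log N=n(1-\epsilon)I(U;X)+o(n),\label{eq:a1}\\
I(M;S^n)&\ge I(M;S^k)\ge\sum_{m\ne0}P_M(m)\,D\big(P_{S^k|M=m}\big\|P_S^{\otimes k}\big)\nonumber\\
&\stackrel{(a)}{\ge}\sum_{m\ne0}P_M(m)\,\E\big[\imath_S(u^k(m),S^k)\,\big|\,M=m\big]
\stackrel{(b)}{=}n(1-\epsilon)I(U;S)+o(n).\label{eq:a2}
\end{align}
In $(a)$, each divergence exceeds the corresponding expectation by $D\big(P_{S^k|M=m}\|P_{S|U}^{\otimes k}(\cdot|u^k(m))\big)\ge0$. Step $(b)$ follows by conditioning also on $X^k$ and using \eqref{eq:mv}. Now apply \eqref{eq:id} to the chain $M\to X^n\to S^n$ and insert \eqref{eq:a1} and \eqref{eq:a2}:
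\begin{equation}
\frac1nH(X^n|MS^n)\ge H(X|S)-(1-\epsilon)\big[I(U;X)-I(U;S)\big]-o(1)\ge\Delta_S-o(1).
\end{equation}
This proves achievability.

\section{Converse Proof to Theorem~\ref{thm}}

Take codes satisfying \eqref{eq:def}. Let $\A$ be the event that Bob accepts $\Hz$, let $p_n=\Pr[\A]=1-\alpha_n$, and write $\EA$ for expectation given $\A$. We consider only $n$ large enough that $p_n\ge(1-\epsilon)/2$.

For a pmf $\pi$ on $\mathcal X$ and $S\in\{X,Y,Z,Z'\}$, define
\begin{equation}
\pi^S(s)=\sum_x\pi(x)P_{S|X}(s|x),\qquad d_S(\pi)=D(\pi^S\|P_S).
\end{equation}
In particular $\pi^X=\pi$. Each $d_S$ is continuous on the simplex, and $d_S\le d_X$ by the data-processing inequality. If $V\to X\to S$ and $(X,S)\sim P_{XS}$, then
\begin{equation}\label{eq:mix}
I(V;S)=\E\big[d_S\big(P_{X|V}(\cdot|V)\big)\big].
\end{equation}

Let $U_t=(M,X^{t-1})$ be the usual auxiliary variable of the weak converse, and let
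\begin{equation}
\pi_t=P_{X_t|U_t}(\cdot|U_t)
\end{equation}
be the posterior of $X_t$. This random pmf is defined without reference to $\A$. For any encoder, randomized or not, the chain rule gives
\begin{equation}\label{eq:joint}
P_{MX^nY^n}(m,x^n,y^n)=P_M(m)\prod_{t=1}^n\pi_t(x_t)P_{Y|X}(y_t|x_t),
\end{equation}
where $\pi_t$ is evaluated at $(m,x^{t-1})$ and is chosen arbitrarily on histories of probability zero. Define the almost surely positive ratios
\begin{equation}
L_S=\prod_{t=1}^n\frac{\pi_t^S(S_t)}{P_S(S_t)},\qquad S\in\{X,Y\}.
\end{equation}
Finally, draw an index $T$ uniformly from $\{1,\ldots,n\}$, independently of everything else.

\begin{lemma}\label{lem}
For $x\in\mathcal X$ and $S\in\{X,Y\}$,
\begin{align}
\EA[\pi_T(x)]&=P_X(x)+O(n^{-1/2}),\label{eq:l1}\\
\EA[d_S(\pi_T)]&=\tfrac1n\EA[\log L_S]+O(n^{-1/2}).\label{eq:l2}
\end{align}
\end{lemma}
\begin{IEEEproof}
Both statements follow from the variance estimate in Appendix~\ref{app}.
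\end{IEEEproof}

\textbf{Rate:} By Bayes' rule,
\begin{equation}
L_X=\frac{P_{X^n|M}(X^n|M)}{P_X^{\otimes n}(X^n)}=\frac{P_{M|X^n}(M|X^n)}{P_M(M)}\le\frac1{P_M(M)}.
\end{equation}
Hence $\E[L_X]\le|\mathcal M|$ and $\EA[L_X]\le|\mathcal M|/p_n$. Jensen's inequality gives $\EA[\log L_X]\le\log(|\mathcal M|/p_n)$, and so by \eqref{eq:l2},
\begin{equation}\label{eq:cR}
\EA[d_X(\pi_T)]\le R+O(n^{-1/2}).
\end{equation}

\textbf{Type-II error exponent:} Consider the backward channel $B_t(x|y)=\pi_t(x)P_{Y|X}(y|x)/\pi_t^Y(y)$, which is determined by $(m,x^{t-1})$. If the denominator vanishes, let $B_t(\cdot|y)=P_X$. By \eqref{eq:joint}, every triple of positive probability satisfies
\begin{equation}\label{eq:back}
\frac{P_{MX^nY^n}(m,x^n,y^n)}{L_Y}=P_M(m)P_Y^{\otimes n}(y^n)\prod_{t=1}^nB_t(x_t|y_t).
\end{equation}
The right side is nonnegative for all triples. Summing it over $x_n$, then $x_{n-1}$, and so on down to $x_1$, leaves $P_M(m)P_Y^{\otimes n}(y^n)$. This is the pmf of $(M,Y^n)$ under $\Ho$. Summing also over the pairs $(m,y^n)$ that Bob accepts, we obtain
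\begin{equation}
p_n\,\EA[1/L_Y]\le\beta_n.
\end{equation}
Jensen's inequality gives $\EA[\log L_Y]\ge\log(p_n/\beta_n)$, and so by \eqref{eq:l2},
\begin{equation}\label{eq:cE}
-\frac1n\log\beta_n\le\EA[d_Y(\pi_T)]+O(n^{-1/2}).
\end{equation}

\textbf{Equivocation under $\Hz$ and $\Ho$:} For $S\in\{Z,Z'\}$,
\begin{align}
\frac1nH(X^n|MS^n)&\stackrel{(c)}{\le}\frac1n\sum_{t=1}^nH(X_t|U_tS_t)\nonumber\\
&\stackrel{(d)}{=}H(X|S)-\E\big[d_X(\pi_T)-d_S(\pi_T)\big]\nonumber\\
&\stackrel{(e)}{\le}H(X|S)-p_n\,\EA\big[d_X(\pi_T)-d_S(\pi_T)\big].\label{eq:cD}
\end{align}
Step $(c)$ uses the chain rule and drops some conditioning. Step $(d)$ applies \eqref{eq:id} and \eqref{eq:mix} to the chain $U_t\to X_t\to S_t$, which holds because $S_t$ has law $P_{S|X}(\cdot|X_t)$ given $(M,X^n)$. Step $(e)$ discards the nonnegative quantity $d_X-d_S$ outside $\A$.

\textbf{Concluding the proof:} The map
\begin{equation}
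\phi(\pi)=\big(\pi,d_X(\pi),d_Y(\pi),d_Z(\pi),d_{Z'}(\pi)\big)
\end{equation}
is continuous on the simplex, so its image is compact. The convex hull of a compact subset of a Euclidean space is compact \cite[Thm.~17.2]{Rock}. The vectors $\EA[\phi(\pi_T)]$, one for each $n$, lie in the convex hull of this image. Along a subsequence they therefore converge to a finite convex combination $\sum_u\lambda_u\phi(r_u)$, where the $r_u$ are pmfs on $\mathcal X$ and $\lambda_u>0$.

By \eqref{eq:l1}, $\sum_u\lambda_ur_u=P_X$. Thus $P_{U|X}(u|x)=\lambda_ur_u(x)/P_X(x)$ is a channel, with $P_U(u)=\lambda_u$ and $P_{X|U}(\cdot|u)=r_u$. By \eqref{eq:mix}, along the subsequence,
\begin{equation}
\EA[d_S(\pi_T)]\to\sum_u\lambda_ud_S(r_u)=I(U;S),\qquad S\in\{X,Y,Z,Z'\}.
\end{equation}
Now \eqref{eq:cR} and \eqref{eq:cE} yield \eqref{eq:R} and \eqref{eq:theta}. Since $\varliminf p_n\ge1-\epsilon$ and $I(U;X)\ge I(U;S)$, inequality \eqref{eq:cD} yields \eqref{eq:D}. By Remark~\ref{rem:one}, Theorem~\ref{thm} is proved. \hfill$\blacksquare$

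\section{Conclusion}

We have reproved the rate-exponent-equivocation region of \cite{FHSW} for finite alphabets, randomized encoders, and every $\epsilon\in(0,1)$, including its boundary. The proof shows why $\epsilon$ affects only the equivocations. Conditioning on acceptance costs $O(n^{-1/2})$ in the rate and exponent bounds. Eve's information, however, is an average over all outcomes, and only the accepted fraction $p_n$ of them is forced to contribute.

Finiteness of the alphabets enters the converse through a uniform second-moment bound and through compactness. It would be interesting to find conditions that replace these for continuous sources.

\appendices
\section{Proof of Lemma~\ref{lem}}\label{app}

Let $\mathcal F_0\subseteq\cdots\subseteq\mathcal F_n$ be $\sigma$-fields, and let $\xi_t$ be $\mathcal F_t$-measurable with $\E[\xi_t^2]\le c$. The summands of
\begin{equation}
G=\frac1n\sum_{t=1}^n\big(\xi_t-\E[\xi_t|\mathcal F_{t-1}]\big)
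\end{equation}
have mean zero given the earlier ones, so they are orthogonal. Each has second moment at most $c$. Therefore
\begin{equation}\label{eq:var}
\big(\EA[G]\big)^2\le\EA[G^2]\le\frac{\E[G^2]}{p_n}\le\frac{c}{np_n}.
\end{equation}

Take $\mathcal F_t=\sigma(M,X^t,Y^t)$. By \eqref{eq:joint}, for $S\in\{X,Y\}$ the law of $S_t$ given $\mathcal F_{t-1}$ is $\pi_t^S$.

For \eqref{eq:l1}, let $\xi_t=\mathbf 1\{X_t=x\}$. By \eqref{eq:var}, $\EA[\xi_T]=\EA[\pi_T(x)]+O(n^{-1/2})$. The same bound with $\sigma(X^t)$ in place of $\mathcal F_t$ gives $\EA[\xi_T]=P_X(x)+O(n^{-1/2})$, since $X^n$ is i.i.d. Comparing the two proves \eqref{eq:l1}.

For \eqref{eq:l2}, let $\xi_t=\log\big(\pi_t^S(S_t)/P_S(S_t)\big)$. Then $\sum_t\xi_t=\log L_S$ and $\E[\xi_t|\mathcal F_{t-1}]=d_S(\pi_t)$. Moreover,
\begin{equation}
\E[\xi_t^2]\le\max_r\sum_sr(s)\Big(\log\frac{r(s)}{P_S(s)}\Big)^2,
\end{equation}
where $r$ ranges over the pmfs on the alphabet of $S$. The maximum depends only on $P_S$, and it is finite because $a(\log a)^2\to0$ as $a\to0$. So \eqref{eq:var} gives \eqref{eq:l2}. \hfill$\blacksquare$

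\end{document}
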